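# Tracking a Drifting Gaussian Covariance Matrix: Minimax Rates and the Cost of a Scalar Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time varying covariance matrix is commonly tracked by exponential smoothing, which is a Riemannian stochastic gradient scheme for the Gaussian log-likelihood. We determine the best accuracy that any method can achieve in this problem, and how far such schemes are from it. One centered Gaussian vector of dimension $d\ge2$ is observed at each time, and its covariance moves by at most a known amount $K$ per step in the affine-invariant (Fisher-Rao) distance. No bound on the eigenvalues is assumed, and the motion may react to past observations. For all $d$ and $K$, up to universal constants, the minimax mean square error in this distance is $(Kd^2)^{2/3}+K^2d^2$, and the minimax log-likelihood regret per step is $(Kd^2)^{2/3}+Kd^{3/2}$. A scheme that stores two running sums attains both. For recursions $S_{t+1}=a_tS_t+b_tX_tX_t^T$ with arbitrary data-dependent gains $a_t>0$ and $b_t\ge0$, the best possible orders are instead $(Kd^2)^{2/3}+Kd^2+K^2d^3$ and $(Kd^2)^{2/3}+Kd^2$. Thus, as $d$ grows, the loss per coordinate can vanish exactly when $K=o(d^{-1/2})$, whereas these recursions need $K=o(d^{-1})$.

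**Keywords** Stochastic gradient descent · Covariance tracking · Fisher-Rao metric · Dynamic regret · Non-stationary optimization

**Mathematics Subject Classification** 65K10 · 62C20 · 62H12 · 62L20

## 1 Introduction

The tracking of a moving optimum has been analyzed in several communities. For smooth and strongly convex objectives, error bounds for gradient schemes are given in [20] in the deterministic case, and in [8], [17], [10] in the stochastic case. Minimax dynamic regret with noisy feedback is studied in [2]. On Riemannian manifolds, [19] gives tracking bounds under geodesic strong convexity and smoothness. For bounded domains and bounded gradients, [13] gives upper and lower regret bounds, which differ by a factor depending on curvature and diameter. For covariance matrices, moving windows and exponential smoothing are both standard in signal processing [22] and finance [15]. Minimax rates for the leading eigenspace of an additively drifting covariance appear in [4], while [18] considers rotating covariances and filters with fixed gains.

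Bernardi, Lanconelli and Lauria [1] pointed out that common log-likelihoods violate the usual convexity and smoothness assumptions. They proposed to smooth the one-observation maximum likelihood estimator, and justified this by showing that, for a Gaussian covariance, it is a gradient step in the Fisher-Rao metric. Their guarantee for this case is in the Frobenius norm and needs bounded covariances. It controls neither the Fisher-Rao error nor the log-likelihood that the scheme is meant to optimize. This leaves two questions. How well can a covariance be tracked in its own geometry? And is a gradient scheme the right way to do it?

We answer both questions up to universal constants, for centered Gaussian observations, every dimension $d\ge2$ and every known drift bound $K$. We find the minimax error and the minimax regret, and show that a windowed average, rescaled when the drift is fast, attains both. We then solve the same problems within the class of recursions with nonnegative scalar gains. This class contains the scheme of [1] and Riemannian stochastic gradient descent with any adaptive learning rate. For fast drift it loses a factor $d$ in mean square error and a factor $\sqrt d$ in regret. Windowed averages are classical. To the best of our knowledge, the rates for general $(d,K)$, the optimality of windows and the separation are new.

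## 2 The Framework

Let $p(\cdot|S)$ be the density of $\mathcal N(0,S)$, where $S$ belongs to the set $\mathtt{Sym}^+$ of positive definite $d\times d$ matrices. The Fisher-Rao gradient of $S\mapsto\ln p(x|S)$ is $xx^T-S$. This leads to the scheme of [1],

$$S_{t+1}=S_t+\alpha(X_tX_t^T-S_t),\qquad 0<\alpha<1.\tag{2.1}$$

Up to a factor $\sqrt2$, the distance induced by the Fisher-Rao metric is

$$\delta(\Sigma,S):=\|\ln(\Sigma^{-1/2}S\Sigma^{-1/2})\|_F .$$

We measure the error of an estimate $S$ of $\Sigma$ by $\delta^2$ and by Stein's loss [14],

$$L(\Sigma,S):=\operatorname{tr}(S^{-1}\Sigma)-\ln\det(S^{-1}\Sigma)-d .$$

If $X\sim\mathcal N(0,\Sigma)$, then $L(\Sigma,S)=2\,\mathbb E[\ln p(X|\Sigma)-\ln p(X|S)]$. Summing $\mathbb EL$ over time therefore gives twice the expected dynamic regret for the log-likelihood. Both losses are invariant under invertible linear transformations of the data.

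*Example 2.1* Suppose that one variance decays while the others stay fixed:

$$\Sigma_t=\operatorname{diag}(e^{-Kt},1,\dots,1).\tag{2.2}$$

Then $\delta(\Sigma_t,\Sigma_{t+1})=K$. The scheme (2.1) satisfies $(S_{t+1})_{11}\ge(1-\alpha)^t(S_1)_{11}$, so both losses diverge if $1-\alpha>e^{-K}$. On the other hand, the Euclidean balance between a variance $\alpha d^2$ and a squared bias $K^2/\alpha^2$ suggests $\alpha\approx(K/d)^{2/3}$. This is much smaller than $K$ when $Kd^2$ is large. A single direction thus forces the scheme to forget quickly in all directions.

That uniform forgetting can be wasteful is a familiar idea in recursive identification [16]. We will compute its cost, and show that no adaptive choice of scalar gains avoids it.

## 3 Statement of the Main Results

Throughout, $d\ge2$ and $K>0$. The letters $c,C$ denote positive universal constants, which may change from line to line.

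**Assumption 3.1** *(Conditionally Gaussian observations)* We have $X_t=\Sigma_t^{1/2}Z_t$. For some filtration $\{\mathcal F_t\}$, the vector $Z_t\sim\mathcal N(0,I)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and $\Sigma_t\in\mathtt{Sym}^+$ is $\mathcal F_{t-1}$-measurable. The matrix $\Sigma_1$ is deterministic.

**Assumption 3.2** *(Intrinsic Lipschitz continuity)* Almost surely, $\delta(\Sigma_t,\Sigma_{t+1})\le K$ for all $t$.

We call such a sequence $\{\Sigma_t\}$ *admissible*. A *tracker* is a sequence of measurable maps $S_t=S_t(X_1,\dots,X_{t-1})\in\mathtt{Sym}^+$, which may depend on $d$ and $K$. We write $\ell$ for either of the losses $\delta^2$ and $L$, and set

$$\mathcal R_{\delta^2}:=(Kd^2)^{2/3}+K^2d^2,\qquad \mathcal R_L:=(Kd^2)^{2/3}+Kd^{3/2}.$$

Our tracker uses the parameters

$$h:=\max\{40d,\lceil(d/K)^{2/3}\rceil\},\qquad \kappa:=\begin{cases}1,&K\sqrt d\le1,\\ e^{8K\sqrt d},&K\sqrt d>1.\end{cases}$$

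Divide time into blocks of length $h$, and keep the sum of $X_sX_s^T$ over the last complete block and over the current block. With $n_t:=h+((t-1)\bmod h)$, put $S_t:=I$ for $t\le h$ and

$$S_t:=\frac{\kappa}{n_t}\sum_{s=t-n_t}^{t-1}X_sX_s^T,\qquad t>h.\tag{3.1}$$

This needs two matrices of memory and $O(d^2)$ operations per step.

**Theorem 3.3** *Let Assumptions 3.1 and 3.2 hold. For both losses and every $t>h$, the tracker (3.1) satisfies*

$$\mathbb E\,\ell(\Sigma_t,S_t)\le C\,\mathcal R_\ell .$$

No tracker does better, even on average over time and against deterministic sequences.

**Theorem 3.4** *For every tracker and each of the two losses, there is a deterministic admissible sequence such that*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,\ell(\Sigma_t,S_t)\ge c\,\mathcal R_\ell .$$

*Remark 3.1* The term $(Kd^2)^{2/3}$ is the usual Euclidean rate for a parameter with about $d^2$ coordinates. It persists up to $K\approx d^{-1/2}$, where the error in $\delta$ is of order $\sqrt d$, far beyond the scale on which $\mathtt{Sym}^+$ looks flat. The term $Kd^{3/2}$ also has a geometric reading, which the proofs do not use. Large balls of $(\mathtt{Sym}^+,\delta)$ grow in volume at the exponential rate $\sqrt{d(d^2-1)/12}$, so for fast drift the regret has the order of the speed times this rate.

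We now turn to gradient methods. A *scalar-gain scheme* is a tracker with deterministic $S_1$ and

$$S_{t+1}=a_tS_t+b_tX_tX_t^T,\tag{3.2}$$

where $a_t>0$ and $b_t\ge0$ are arbitrary measurable functions of $X_1,\dots,X_t$. Set

$$\mathcal G_{\delta^2}:=(Kd^2)^{2/3}+Kd^2+K^2d^3,\qquad \mathcal G_L:=(Kd^2)^{2/3}+Kd^2 .$$

**Theorem 3.5** *The following hold for both losses.*

*(i) For every scalar-gain scheme there is a deterministic admissible sequence such that*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,\ell(\Sigma_t,S_t)\ge c\,\mathcal G_\ell .$$

*If $d\ge3$ and $Kd^2\ge C$, the sequence (2.2) has this property for every such scheme.*

*(ii) There are constant gains, depending only on $d$ and $K$, such that $\limsup_{t\to\infty}\mathbb E\,\ell(\Sigma_t,S_t)\le C\,\mathcal G_\ell$ for every admissible sequence.*

The second statement in (i) applies even to gains designed with full knowledge of the sequence (2.2). The obstruction therefore lies in the form of the update.

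The orders are collected in the following table.

| | $K\le d^{-2}$ | $d^{-2}\le K\le d^{-1}$ | $d^{-1}\le K\le d^{-1/2}$ | $K\ge d^{-1/2}$ |
|---|---|---|---|---|
| $\delta^2$, all trackers | $(Kd^2)^{2/3}$ | $(Kd^2)^{2/3}$ | $(Kd^2)^{2/3}$ | $K^2d^2$ |
| $\delta^2$, scalar gains | $(Kd^2)^{2/3}$ | $Kd^2$ | $K^2d^3$ | $K^2d^3$ |
| $L$, all trackers | $(Kd^2)^{2/3}$ | $(Kd^2)^{2/3}$ | $(Kd^2)^{2/3}$ | $Kd^{3/2}$ |
| $L$, scalar gains | $(Kd^2)^{2/3}$ | $Kd^2$ | $Kd^2$ | $Kd^2$ |

Dividing by $d$ gives the following consequence.

**Corollary 3.1** *Let $d\to\infty$ with $K=K_d$, and consider either loss. There are trackers whose long-run average loss is $o(d)$, uniformly over admissible sequences, if and only if $K_d\sqrt d\to0$. There are scalar-gain schemes with this property if and only if $K_d\,d\to0$.*

## 4 Examples and Illustrations

### 4.1 Geometric Growth

Section 4.3 of [1] simulates a covariance that is multiplied by $1.001$ at each step. Over an infinite horizon, both its Frobenius increments and the variance of $X_tX_t^T$ are unbounded. It is nevertheless admissible here, with $K=\sqrt d\,\ln1.001$.

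### 4.2 Variants of the Gradient Scheme

Let $q_t=X_t^TS_t^{-1}X_t$. Riemannian stochastic gradient descent with the exponential map [5] reads

$$S_{t+1}=e^{-\alpha_t}\Big(S_t+\frac{e^{\alpha_tq_t}-1}{q_t}X_tX_t^T\Big),\qquad\alpha_t\ge0,$$

and so has the form (3.2). The same holds for the implicit step $S_{t+1}=S_t+\alpha_t(X_tX_t^T-S_{t+1})$. It also holds for robust versions of (2.1) that multiply $X_tX_t^T$ by a weight such as $(\nu+d)/(\nu+q_t)$, $\nu>0$. Theorem 3.5(i) covers all of these, however $\alpha_t$ is learned from the data.

### 4.3 Link to GARCH Models

The scheme (2.1) is the forecast of a scalar integrated multivariate GARCH model. Adding a fixed positive definite intercept does not avoid the lower bound, since both losses then diverge along (2.2).

Assumption 3.1 also allows GARCH-type feedback in the data. For $0<\beta<1$ and $\nu>0$, the model

$$\Sigma_{t+1}=(1-\beta)\Sigma_t+\beta\,\frac{\nu+d}{\nu+X_t^T\Sigma_t^{-1}X_t}\,X_tX_t^T$$

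is admissible with $K=\sqrt d\,|\ln(1-\beta)|+\ln(1+\beta(\nu+d))$.

## 5 Conclusions

For centered Gaussian observations, an intrinsic Lipschitz condition alone suffices to track a covariance matrix at every speed, with bounded error and bounded regret per step. We have found the optimal order of both quantities. Scalar-gain schemes attain these orders when $Kd^2$ is bounded, but in high dimension they can lose polynomial factors, which a second stored matrix recovers. We have not optimized the constants. Unknown $K$ and non-Gaussian observations remain to be studied.

## 6 Proofs of the Main Results

For a matrix $A$ with positive eigenvalues, let $x(A)$ be the vector of their logarithms in decreasing order. The distance $\delta$ is invariant under congruence and inversion, and $\|\ln A-\ln B\|_F\le\delta(A,B)$; see [3, Chapter 6]. Together with the Hoffman-Wielandt inequality, this gives

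$$\|x(\Sigma^{-1}W)-x(\Sigma'^{-1}W)\|\le\delta(\Sigma,\Sigma'),\qquad \Sigma,\Sigma',W\in\mathtt{Sym}^+.\tag{6.1}$$

We also use a contraction property familiar from Kalman filtering [6]:

$$\delta(A+P,B+P)\le\delta(A,B)\qquad\text{for }P\succeq0.\tag{6.2}$$

It holds because adding $P$ to a curve $\Gamma$ cannot increase its length $\int\|\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\|_F$.

Let $V_n$ denote a standard $d\times d$ Wishart matrix with $n$ degrees of freedom. Since $\ln^2u\le u+u^{-1}-2$ and $\mathbb EV_n^{-1}=I/(n-d-1)$,

$$\mathbb E\,\delta(I,V_n/n)^2\le\frac{d(d+1)}{n-d-1},\qquad n\ge d+2.\tag{6.3}$$

By [12, Proposition A.3], for $n\ge d\ge2$ and $u>0$,

$$\mathbb P\big(\lambda_{\min}(V_n)^{-1/2}\ge u\big)\le\Big(\frac{e\sqrt n}{(n-d+1)u}\Big)^{n-d+1}.$$

Integrating this bound yields

$$\mathbb E\big[(n/\lambda_{\min}(V_n))^2\big]\le C,\qquad n\ge6d.\tag{6.4}$$

### 6.1 Proof of Theorem 3.3

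Write

$$W_n:=\sum_{j=1}^nX_jX_j^T,\qquad R_n:=\Sigma_{n+1}^{1/2}W_n^{-1}\Sigma_{n+1}^{1/2}.$$

The matrix $W_n$ is almost surely invertible for $n\ge d$. Nothing in this subsection uses that $\Sigma_1$ is deterministic, so the estimates apply to a window starting at any fixed time.

**Lemma 6.1** *For $n\ge d$, the laws of $x(\Sigma_{n+1}^{-1}W_n)$ and $x(V_n)$ admit a coupling under which the two vectors are at Euclidean distance at most $Kn$ almost surely.*

*Proof* Fix $\varepsilon>0$ and set

$$B_j:=\Sigma_{j+1}^{-1/2}(\varepsilon\Sigma_1+W_j)\Sigma_{j+1}^{-1/2},\qquad \tilde B_j:=B_{j-1}+Z_jZ_j^T.$$

Then $B_0=\varepsilon I$, and $\|x(B_j)-x(\tilde B_j)\|\le K$ by (6.1). Choose an $\mathcal F_j$-measurable orthogonal matrix $O_j$ that maps an ordered eigenbasis of $\tilde B_j$ to one of $B_j$. Then $\delta(B_j,O_j\tilde B_jO_j^T)\le K$.

Put $Q_0:=I$, $Q_j:=O_jQ_{j-1}$ and $Y_j:=Q_{j-1}^TZ_j$. Since $Q_{j-1}$ is $\mathcal F_{j-1}$-measurable, the $Y_j$ are independent standard Gaussian vectors. Moreover,

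$$\delta\big(Q_j^TB_jQ_j,\ Q_{j-1}^TB_{j-1}Q_{j-1}+Y_jY_j^T\big)\le K .$$

Induction with (6.2) gives

$$\delta\Big(Q_n^TB_nQ_n,\ \varepsilon I+\sum_{j\le n}Y_jY_j^T\Big)\le Kn .$$

The two logarithmic spectra are therefore at distance at most $Kn$. As $\varepsilon\to0$, their laws converge to the two laws in the statement. The joint laws are thus tight, and any limit point is the required coupling. ∎

The loss $L$ grows exponentially with the distance, so Lemma 6.1 alone would bound it only by $e^{CKd}$. The next lemma reduces the exponent to $K\sqrt d$. Its proof uses an expected rank-one determinant identity of the kind used in [21], and an induction on the degree in the spirit of [11].

**Lemma 6.2** *For $n\ge7d$ we have $\mathbb E\operatorname{tr}R_n\le Ce^{8K\sqrt d}$.*

*Proof* For $R\in\mathtt{Sym}^+$ define

$$P_R(z):=e^z\det(I+zR)=\sum_{k\ge0}g_k(R)\frac{z^k}{k!},\qquad\gamma_k(R):=g_k(R)^{1/k}\quad(k\ge1).$$

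In particular $g_1=1+\operatorname{tr}R$ and $g_2=g_1^2-\operatorname{tr}R^2$. Apply Maclaurin's inequalities to the eigenvalues of $R$ together with $N$ copies of $1/N$, and let $N\to\infty$. This shows that $\gamma_1\ge\gamma_2\ge\cdots$.

*Effect of the drift.* The coefficient $g_k$ is a positive combination of products of at most $k$ eigenvalues with distinct indices. By the Cauchy-Schwarz inequality,

$$\|x(R')-x(R)\|\le K\quad\Longrightarrow\quad\gamma_k(R')\le e^{K/\sqrt k}\gamma_k(R).\tag{6.5}$$

*Effect of an observation.* Let $Z\sim\mathcal N(0,I)$, $R^+:=(R^{-1}+ZZ^T)^{-1}$ and $T:=1+Z^TRZ$. We claim that

$$\mathbb E\,\gamma_k(R^+)\le e^{C/k^2}\gamma_{k+1}(R),\qquad k\ge1.\tag{6.6}$$

The matrix determinant lemma gives

$$T\,P_{R^+}(z)=P_R(z)\big(1+Z^TR(I+zR)^{-1}Z\big).$$

The right hand side has expectation $P_R'(z)$. Comparing coefficients, $\mathbb E[Tg_k(R^+)]=g_{k+1}(R)$.

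Next, the Laplace transform of $T$ and the bounds $g_j\ge\gamma_N^j$, $j\le N$, give

$$\mathbb E\,T^{-1}=\frac12\int_0^\infty P_R(z)^{-1/2}dz\le\frac{J_N}{\gamma_N(R)},\qquad J_N:=\frac12\int_0^\infty\Big(\sum_{j=0}^N\frac{z^j}{j!}\Big)^{-1/2}dz .$$

We have $J_N\le1+C/N$ for $N\ge3$. Indeed, $J_3$ is finite. For $N\ge4$ and $z\le N/2$, Markov's inequality for the Poisson law shows that the sum is at least $e^z(1-z/N)$. This range contributes at most $\frac12\int_0^\infty e^{-z/2}(1+z/N)\,dz=1+2/N$. On $z>N/2$, the term $j=4$ bounds the contribution by $C/N$.

For $k\ge2$, Hölder's inequality now yields

$$\mathbb E\,\gamma_k(R^+)\le\big(\mathbb E[Tg_k(R^+)]\big)^{1/k}\big(\mathbb E\,T^{-1}\big)^{1/k}\le J_{k+1}^{1/k}\,\gamma_{k+1}(R),$$

which proves (6.6) in this case.

For $k=1$, let $\lambda$ be the largest eigenvalue of $R$ and $\zeta$ the corresponding coordinate of $Z$. Put $\rho:=g_1(R)-\lambda$ and $Y:=T-\lambda\zeta^2$. Then $Y$ is independent of $\zeta$, $\mathbb EY=\rho$, and

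$$g_1(R^+)=g_1(R)-\frac{Z^TR^2Z}{T}\le\rho+\frac{\lambda Y}{Y+\lambda\zeta^2}.$$

Bounding the density of $\zeta$ by $(2\pi)^{-1/2}$, we get $\mathbb Eg_1(R^+)\le\rho+\sqrt{\pi\lambda\rho/2}$. Since $g_2\ge g_1\rho$, this is at most $3\gamma_2(R)$. Thus (6.6) holds for all $k$.

*Iteration.* By (6.1), the logarithmic spectra of $R_j$ and $(R_{j-1}^{-1}+Z_jZ_j^T)^{-1}$ are within distance $K$. Hence (6.5) and (6.6) give

$$\mathbb E\,\gamma_k(R_j)\le e^{K/\sqrt k+C/k^2}\,\mathbb E\,\gamma_{k+1}(R_{j-1}),\qquad j>d.$$

Applying this for $k=1,\dots,d-1$, we obtain

$$\mathbb E\operatorname{tr}R_{7d-1}\le Ce^{2K\sqrt d}\,\mathbb E\,\gamma_d(R_{6d}).$$

Also $g_d(R)\le d!\,d^{-d}P_R(d)$, so $\gamma_d(R)\le e\det(I+dR)^{1/d}$. By Lemma 6.1 and (6.4),

$$\mathbb E\,\gamma_d(R_{6d})\le e^{1+6K\sqrt d}\,\mathbb E\big[1+d/\lambda_{\min}(V_{6d})\big]\le Ce^{6K\sqrt d}.$$

This proves the bound for windows of length $7d-1$. For longer windows, discarding the oldest observations can only increase $R_n$. ∎

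We now prove the theorem. The window length $n=n_t$ lies in $[h,2h)$. It has order $(d/K)^{2/3}$ if $K\sqrt d\le1$, and order $d$ otherwise.

**Step 1: the distance.** Lemma 6.1 and (6.3) give, for $n\ge d+2$,

$$\big(\mathbb E\,\delta(\Sigma_{n+1},W_n/n)^2\big)^{1/2}\le\sqrt{\frac{d(d+1)}{n-d-1}}+Kn .\tag{6.7}$$

Multiplication by $\kappa$ adds at most $\sqrt d\ln\kappa\le8Kd$ to the distance. This proves the theorem for $\delta^2$.

**Step 2: the regret for fast drift.** Since $\mathbb E\ln\det(V_n/n)\le0$, Lemma 6.1 gives $\mathbb E\ln\det(\Sigma_{n+1}^{-1}W_n/n)\le Kn\sqrt d$. With Lemma 6.2 we get, for $n\ge7d$,

$$\mathbb E\,L(\Sigma_{n+1},\kappa W_n/n)\le Cn\kappa^{-1}e^{8K\sqrt d}+d\ln\kappa+Kn\sqrt d .\tag{6.8}$$

If $K\sqrt d>1$ and $n<80d$, this is at most $CKd^{3/2}$, as required.

**Step 3: the regret for slow drift.** Let $K\sqrt d\le1$, so that $\kappa=1$. For $n\ge40d$ put

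$$L_n:=L(\Sigma_{n+1},W_n/n),\qquad\tilde L_n:=L(\Sigma_n,W_n/n).$$

It suffices to show that $\mathbb EL_n\le C(d^2/n+K^2n^2)$. Suppressing the index $n$, write

$$A:=nR_n,\qquad y:=\|A-I\|_F,\qquad q:=\operatorname{tr}R_n,\qquad\Delta:=\delta(I,A),\qquad G:=\frac{y^2}{1+3q}.$$

Then $q\le(d+\sqrt d\,y)/n$. By Lemma 6.2, $\mathbb Eq\le C$. In particular $G\le n^2q+d$ is integrable. We need three inequalities.

The first describes an observation. With $Z=Z_{n+1}$ and $T=1+Z^TR_nZ$,

$$\tilde L_{n+1}-L_n=q-(n+1)\frac{Z^TR_n^2Z}{T}-d\ln\Big(1+\frac1n\Big)+\ln T .$$

Conditionally on $\mathcal F_n$ we have $\mathbb E\ln T\le q$ and $\mathbb E[T\,Z^TR_n^2Z]\le(1+3q)\operatorname{tr}R_n^2$. By the Cauchy-Schwarz inequality, the conditional mean of $Z^TR_n^2Z/T$ is therefore at least $\operatorname{tr}R_n^2/(1+3q)$. Since $n\operatorname{tr}R_n^2=y^2/n+2q-d/n$,

$$\mathbb E[\tilde L_{n+1}|\mathcal F_n]-L_n\le-\frac Gn+\frac{6q^2}{1+3q}+\frac d{n^2}\le-\frac G{2n}+\frac{13d^2}{n^2}.\tag{6.9}$$

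The last step uses $q^2\le2(d^2+dy^2)/n^2$ and $n\ge24d$.

The second describes the drift. Let $M:=\Sigma_{n+1}^{-1/2}\Sigma_n\Sigma_{n+1}^{-1/2}$. Then $\|M-I\|_F\le2K$ and $\ln\det M\le\operatorname{tr}(M-I)$, so

$$L_n-\tilde L_n\le\operatorname{tr}\big((A-I)(I-M)\big)\le2Ky\le\frac G{4n}+4K^2n(1+3q).\tag{6.10}$$

The third is

$$8L_n\le G+80\Delta^2.\tag{6.11}$$

If $\sqrt d\,y\le n$, then $G\ge y^2/5$. The inequality $u-1-\ln u\le(u-1)\ln u$ gives $L_n\le y\Delta$, and (6.11) follows. If $\sqrt d\,y>n$, then $G\ge ny/(5\sqrt d)\ge8\sqrt d\,y$. Treating the eigenvalues of $A$ above and below one separately gives $L_n\le\sqrt d\,y+\Delta^2$, and (6.11) follows again.

Take expectations in (6.9). Bound one half of the negative term by (6.11), and use the other half to cancel the term $G/(4n)$ in (6.10). With (6.7), this yields

$$\mathbb E\tilde L_{n+1}\le\Big(1-\frac2n\Big)\mathbb E\tilde L_n+C\Big(\frac{d^2}{n^2}+K^2n\Big).$$

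Applying (6.8) to the sequence frozen at time $40d$ gives $\mathbb E\tilde L_{40d}\le Cd$. By induction, $\mathbb E\tilde L_n\le C(d^2/n+K^2n^2)$.

Finally, (6.9) and $\tilde L_{n+1}\ge0$ imply $\mathbb EG/(4n)\le\frac12\mathbb EL_n+7d^2/n^2$. Since $\mathbb EL_n$ is finite by (6.8), inserting this into (6.10) gives

$$\mathbb EL_n\le2\,\mathbb E\tilde L_n+C(d^2/n^2+K^2n).$$

This completes the proof. ∎

### 6.2 Proof of Theorem 3.4

As in [2], we use a random sequence that is renewed in independent cycles.

**Step 1: a family of covariances.** Let $k:=\lfloor d/2\rfloor$. For $B\in\mathbb R^{k\times k}$ and $r\ge0$, let $\Sigma(B,r)$ be the covariance of $(U,\,BU+e^{-r/2}U')$, where $U,U'$ are independent $\mathcal N(0,I_k)$ vectors. If $d$ is odd, append an independent standard coordinate.

Let $\sigma_i$ be the singular values of $B-B'$. The singular value decomposition reduces the comparison of $\Sigma(B,r)$ and $\Sigma(B',r)$ to $2\times2$ blocks. It shows that, apart from a possible eigenvalue one, $\Sigma(B,r)^{-1}\Sigma(B',r)$ has eigenvalues $e^{\pm x_i}$, where

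$$2\sinh(x_i/2)=e^{r/2}\sigma_i .\tag{6.12}$$

In particular $\delta(\Sigma(B,0),\Sigma(B',0))\le\sqrt2\|B-B'\|_F$. Also $\delta(\Sigma(B,r),\Sigma(B,r'))=\sqrt k\,|r-r'|$.

Put $\phi(x):=2\ln\cosh(x/2)$. For any $\Sigma,\Sigma',S\in\mathtt{Sym}^+$,

$$\delta(\Sigma,S)^2+\delta(\Sigma',S)^2\ge\tfrac12\delta(\Sigma,\Sigma')^2,\qquad L(\Sigma,S)+L(\Sigma',S)\ge\sum_i\phi\big(x_i(\Sigma^{-1}\Sigma')\big).\tag{6.13}$$

The second inequality follows because its left hand side is minimized at $S=(\Sigma+\Sigma')/2$.

**Step 2: the random sequence.** Set

$$m:=\begin{cases}\lceil(k/K)^{2/3}\rceil,&K\sqrt k\le1,\\ \lceil k/4\rceil,&K\sqrt k>1,\end{cases}\qquad r:=\frac{Km}{2\sqrt k},\qquad\beta:=\frac{Km}{20k}.$$

Divide time into cycles of length $3m$. For each cycle draw an independent matrix $B$ with independent $\mathcal N(0,\beta^2)$ entries. At the $j$-th time of the cycle, $1\le j\le3m$, use the covariance

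$$\Sigma\big(\min\{2u_j,1\}B,\ (2u_j-1)_+r\big),\qquad u_j:=\min\{j,\,m,\,3m-j\}/m .$$

If $\|B\|_F^2\le K^2m^2/8$, Step 1 shows that this is a loop based at $I$ with steps of length at most $K$. Otherwise we discard the loop and stay at $I$ for the whole cycle. By Markov's inequality, this happens with probability at most $1/50$. Every realization is admissible.

**Step 3: the posterior.** Fix a time $t$ whose position in its cycle satisfies $m\le j\le2m-1$. For the moment, suppose that the current loop is never discarded, so that $\Sigma_t=\Sigma(B,r)$.

Earlier cycles are independent of $B$. The $j-1\le2m-2$ observations of the current cycle form a Gaussian linear regression. Given the data, the rows of $B$ are therefore independent Gaussian vectors with covariance $(\beta^{-2}I+H)^{-1}$, where

$$0\preceq H\preceq e^r\sum_{i<j}U_iU_i^T .$$

If $K\sqrt k>1$, then $\operatorname{rank}H<k/2$. If $K\sqrt k\le1$, then $r\le1$ and $K^2m^3\le8k^2$, so $\mathbb E[\beta^2\operatorname{tr}H]\le ek/25$. In both cases, with probability at least $2/3$, at least $l:=\lceil k/2\rceil$ eigenvalues of $\beta^2H$ are at most one.

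Let $B'$ be a conditionally independent copy of $B$ given the data. On the event just described,

$$(B-B')(B-B')^T\succeq\beta^2\,\Xi\,\Xi^T,$$

where $\Xi$ is, given the data, a standard Gaussian $k\times l$ matrix.

With probability at least $1/2$, the smallest singular value of $\Xi$ is at least $c\sqrt k$. For large $k$ this follows from the bound $\mathbb P(\sigma_{\min}(\Xi)\le\sqrt k-\sqrt l-u)\le e^{-u^2/2}$ of [9, Theorem II.13]. For the finitely many remaining $k$ it follows from almost sure positivity.

Hence, with probability at least $1/3$, the matrix $B-B'$ has $l$ singular values of size at least $c\beta\sqrt k=cr/10$. By (6.12) and the inequality $\sinh u\le ue^u$, the corresponding $x_i$ are at least $cr$.

**Step 4: conclusion.** Let $\tau:=ckr^2$ for the loss $\delta^2$, and $\tau:=ck\min\{r^2,r\}$ for the loss $L$. For small enough $c$, (6.13) shows that

$$\ell(\Sigma(B,r),S_t)+\ell(\Sigma(B',r),S_t)\ge2\tau$$

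with probability at least $1/3$. The two summands have the same law, so each is at least $\tau$ with probability at least $1/6$. Restoring the discarding rule lowers this probability by at most $1/50$. Thus $\mathbb P(\ell(\Sigma_t,S_t)\ge\tau)\ge1/12$ at one third of all times.

Apply the reverse Fatou lemma to the time averages of these probabilities, conditional on the sequence. It yields a realization for which

$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E\,\ell(\Sigma_t,S_t)\ge\frac{\tau}{36}.$$

If $K\sqrt k\le1$, then $\frac12(K\sqrt k)^{1/3}\le r\le1$. Otherwise $r\ge K\sqrt k/8$. Since $d/3\le k\le d/2$, in both cases $\tau\ge c\,\mathcal R_\ell$. ∎

### 6.3 Proof of Theorem 3.5(i)

If $d=2$, or if $Kd^2$ is bounded by a universal constant, then $\mathcal G_\ell\le C\mathcal R_\ell$ and Theorem 3.4 applies. So let $p:=d-1\ge2$, take the sequence (2.2), and put

$$D_t:=\sum_i\phi\big(x_i(\Sigma_t^{-1}S_t)\big).$$

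The function $\phi$ is even, $\phi'(x)=\tanh(x/2)$, and

$$\max\{\tanh^2(x/2),\ |x|-2\}\le\phi(x)\le\min\{x^2,\ |x|,\ e^x-1-x\}.$$

Consequently $L(\Sigma_t,S_t)\ge D_t$ and $\delta(\Sigma_t,S_t)^2\ge\max\{D_t,D_t^2/d\}$. By Jensen's inequality, it is enough to prove that

$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb ED_t\ge cKd^2-1 .\tag{6.14}$$

We may assume that the left hand side is finite. Below, the constants in $O(\cdot)$ may depend on $d$, $K$ and $S_1$, but not on $n$.

**Step 1: the scheme must forget at rate $K$.** Let $M_t$ be the lower right $p\times p$ block of $S_t$. By Cauchy interlacing,

$$\sum_i\phi(x_i(M_t))\le D_t,\qquad\phi\big(\ln(e^{Kt}(S_t)_{11})\big)\le D_t .$$

Let $\nu_t$ minimize $\nu\mapsto\sum_i\phi(x_i(M_t)-\nu)$, and set

$$N_t:=e^{-\nu_t}M_t,\qquad U(N):=I-2(I+N)^{-1},\qquad U_t:=U(N_t),\qquad\Phi_t:=\operatorname{tr}U_t^2 .$$

The eigenvalues of $U(N)$ are $\tanh(x_i(N)/2)$. The choice of $\nu_t$ and the bounds on $\phi$ give

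$$\operatorname{tr}U_t=0,\qquad\Phi_t\le\sum_i\phi(x_i(N_t))\le D_t,\qquad|\nu_t|\le2D_t+4 .$$

Let $\xi_t\sim\mathcal N(0,I_p)$ consist of the last $p$ coordinates of $X_t$. By (3.2),

$$N_{t+1}=e^{-s_t}N_t^+,\qquad N_t^+:=N_t+b_t'\xi_t\xi_t^T,$$

where $b_t'\ge0$ and $s_t:=-\ln a_t+\nu_{t+1}-\nu_t$. Since $\operatorname{tr}U(N_t^+)\ge0=\operatorname{tr}U_{t+1}$, we have $s_t\ge0$. From $(S_{n+1})_{11}\ge(S_1)_{11}\prod_{t\le n}a_t$ we obtain

$$\sum_{t\le n}s_t\ge Kn-O(1+D_{n+1}).\tag{6.15}$$

**Step 2: forgetting requires a large loss or large updates.** By the Sherman-Morrison formula,

$$U(N_t^+)=U_t+\eta_tv_tv_t^T,\qquad v_t:=\frac{(I-U_t)\xi_t}{\|(I-U_t)\xi_t\|},\qquad0\le\eta_t\le2 .$$

For $0\le u\le s_t$, let $x_i(u):=x_i(N_t^+)-u$ and $\tau_i(u):=\tanh(x_i(u)/2)$. Then $\dot\tau_i=-(1-\tau_i^2)/2$, and $\sum_i\tau_i$ decreases from $\eta_t$ to zero. Since $1-\tanh^21>2/5$,

$$\int_0^{s_t}\#\{i:|x_i(u)|\le2\}\,du\le5\eta_t .\tag{6.16}$$

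Define

$$f(x):=\operatorname{sign}(x)(|x|-2)_+,\qquad w_i:=\min\{i-1,\,p+1-i\},\qquad F(N):=\sum_{i=1}^pw_if(x_i(N)).$$

We have $w_1=w_{p+1}=0$, $w_i\le p/2$ and $\sum_iw_i=\lfloor p^2/4\rfloor\ge p^2/5$. Also $|F(N_t)|\le pD_t$.

Rank-one interlacing gives $x_i(N_t^+)\le x_{i-1}(N_t)$ for $i\ge2$. Since $f$ is nondecreasing and $|f|\le\phi$, summation by parts yields

$$F(N_t^+)-F(N_t)\le\sum_{i=1}^p(w_{i+1}-w_i)f(x_i(N_t))\le D_t .$$

On the other hand, by (6.16),

$$F(N_t^+)-F(N_{t+1})=\int_0^{s_t}\sum_iw_i\mathbf 1_{\{|x_i(u)|>2\}}\,du\ge\frac{p^2}5s_t-3p\eta_t .$$

Together these give

$$\frac{p^2}5s_t\le F(N_t)-F(N_{t+1})+D_t+3p\eta_t .\tag{6.17}$$

In particular, $s_t$ is integrable.

**Step 3: large updates spread the spectrum.** Put $\theta_t:=v_t^TU_tv_t$ and

$$\Psi(u):=\frac1p\sum_{i<j}(\tau_i(u)-\tau_j(u))^2 .$$

Then $\Psi(s_t)=\Phi_{t+1}$, and

$$\Psi(0)=\Phi_t+2\eta_t\theta_t+(1-1/p)\eta_t^2\ge\Phi_t+\eta_t^2/4-4\theta_t^2 .$$

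Since $|\dot\tau_i-\dot\tau_j|\le|\tau_i-\tau_j|$, we have $\Psi(s_t)\ge e^{-2s_t}\Psi(0)$. We use $\ln(1+a-b)\ge a/2-2b$, valid for $0\le a\le1$ and $0\le b\le1/2$, to conclude that

$$\ln(8+\Phi_{t+1})-\ln(8+\Phi_t)\ge\frac{\eta_t^2/8-8\theta_t^2}{8+\Phi_t}-2s_t .\tag{6.18}$$

The quantity

$$\theta_t=\frac{\xi_t^TU_t(I-U_t)^2\xi_t}{\xi_t^T(I-U_t)^2\xi_t}$$

does not involve the current gains, and $\xi_t$ is independent of $U_t$. Condition on $U_t$. Because $\operatorname{tr}U_t=0$, the numerator has mean at most $3\Phi_t$ in absolute value and variance at most $32\Phi_t$.

The denominator is a sum of independent $\chi^2_1$ variables with weights in $[0,4]$ that add up to $p+\Phi_t$. Its fourth central moment is at most $Cp^2$, so it falls below $p/2$ with probability at most $C/p^2$. On that event we use $\theta_t^2\le\Phi_t$. Hence

$$\mathbb E[\theta_t^2\,|\,U_t]\le C\,\Phi_t(1+\Phi_t)/p^2 .$$

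Summing (6.18), and using $\Phi_t\le\min\{p,D_t\}$, we obtain

$$\sum_{t\le n}\mathbb E\frac{\eta_t^2}{8+\Phi_t}\le16\sum_{t\le n}\mathbb Es_t+\frac C{p^2}\sum_{t\le n}\mathbb ED_t+O(1).\tag{6.19}$$

**Step 4: conclusion.** Insert

$$3p\eta_t\le\frac{p^2}{160}\,\frac{\eta_t^2}{8+\Phi_t}+360(8+\Phi_t)$$

into (6.17), sum over $t$, and apply (6.19). This gives

$$\frac{p^2}{10}\sum_{t\le n}\mathbb Es_t\le C\sum_{t\le n}(1+\mathbb ED_t)+O(1+\mathbb ED_{n+1}).$$

By (6.15), the left hand side is at least $Kp^2n/10-O(1+\mathbb ED_{n+1})$. The averages of $\mathbb ED_t$ are bounded, so $\mathbb ED_{n+1}$ is bounded along a subsequence. Dividing by $n$ along that subsequence proves (6.14). ∎

### 6.4 Proof of Theorem 3.5(ii)

Let $s:=\max\{4K,(K/d)^{2/3}\}$ and $\alpha:=1-e^{-s}$. Take $a_t=1-\alpha$ and $b_t=\kappa'\alpha$, where $\kappa':=1$ if $sd\le1$ and $\kappa':=e^{8sd}$ otherwise. Note that $sd^2$ has the same order as $\mathcal G_L$.

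Put $B_t:=\Sigma_t^{-1/2}S_t\Sigma_t^{-1/2}/\kappa'$. By (6.1),

$$\big\|x(B_{t+1})-x(e^{-s}B_t+\alpha Z_tZ_t^T)\big\|\le K .\tag{6.20}$$

Let $n:=\max\{6d,\lceil1/s\rceil\}$, so that $\alpha n\ge1/2$ and $(s+K)n\le8sd+2$. For $t>n$, the matrix $S_t/\kappa'$ dominates $\alpha e^{-sn}$ times the sum of the last $n$ matrices $X_jX_j^T$. Lemma 6.1 and (6.4) therefore give

$$\big(\mathbb E\,\lambda_{\min}(B_t)^{-2}\big)^{1/2}\le Ce^{8sd}.\tag{6.21}$$

**Case $sd\le1$.** Let $u_t:=(\mathbb E\|B_t-I\|_F^4)^{1/4}$. If $\mathbb E[\xi|Y]=0$, expanding the fourth power shows that

$$(\mathbb E\|Y+\xi\|_F^4)^{1/2}\le(\mathbb E\|Y\|_F^4)^{1/2}+4(\mathbb E\|\xi\|_F^4)^{1/2}.$$

Apply this with $Y=e^{-s}(B_t-I)$ and $\xi=\alpha(Z_tZ_t^T-I)$. By (6.20),

$$u_{t+1}\le e^K\big(e^{-2s}u_t^2+Cs^2d^2\big)^{1/2}+2K .$$

Squaring, with $(a+b)^2\le(1+s)a^2+(1+1/s)b^2$ and $K\le s/4$, gives

$$u_{t+1}^2\le e^{-s/2}u_t^2+C(s^2d^2+K^2/s).$$

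Hence $\limsup_t u_t^2\le C(sd^2+K^2/s^2)\le Csd^2$. Both losses are at most

$$\operatorname{tr}(B_t+B_t^{-1}-2I)\le\|B_t-I\|_F^2/\lambda_{\min}(B_t).$$

The Cauchy-Schwarz inequality and (6.21) finish this case.

**Case $sd>1$.** Here $s=4K$. By (6.20),

$$\mathbb E\operatorname{tr}B_{t+1}\le e^K(e^{-s}\,\mathbb E\operatorname{tr}B_t+\alpha d),$$

so $\mathbb E\operatorname{tr}B_t\le2e^Kd$ for large $t$. For such $t$, Jensen's inequality and (6.21) give

$$\mathbb EL(\Sigma_t,S_t)\le\frac d{\kappa'}\,\mathbb E\lambda_{\min}(B_t)^{-1}+d\ln(2e^K\kappa')\le CKd^2 .$$

Finally, each eigenvalue $\lambda$ of $B_t$ satisfies $\ln^2\lambda\le\ln^2(e+\lambda+\lambda_{\min}(B_t)^{-1})$, and $\ln^2$ is concave on $[e,\infty)$. Therefore

$$\mathbb E\,\delta(\Sigma_t,S_t)^2\le2d\ln^2\kappa'+2d\ln^2\big(e+2e^K+Ce^{8sd}\big)\le CK^2d^3 .$$

This completes the proof. ∎
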